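# SHARP SMOOTHNESS CONDITIONS FOR THE Q-SUPERLINEAR CONVERGENCE OF VARIABLE METRIC ALGORITHMS WITH NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Han proved that his variable metric algorithm for nonlinear programming is locally Q-superlinear when the second derivatives are Lipschitz continuous at the solution. We determine exactly how far this hypothesis can be weakened for problems with at least two variables and an active constraint. We keep Han's Jacobian uniqueness condition and, for the convex Broyden class, his assumption that the Hessian of the Lagrangian is positive definite. With two or more degrees of freedom, a modulus of continuity ω guarantees the rate if and only if $\sum\omega(1/k!)^2<\infty$. With one degree of freedom this is still the exact condition for every member of the convex Broyden class except BFGS. For BFGS and Powell's symmetric update the exact condition is then the far weaker $\sum\omega(2^{-2^k})^2<\infty$. At a vertex the weaker condition is exact for the primal-dual rate of all these updates. The counterexamples have strongly convex objectives and infinitely differentiable constraints.

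## 1. Introduction

We are concerned with the local behavior of Han's algorithm [7] on the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in R^n .$$

If the exact Hessian of the Lagrangian is used in the quadratic subproblems, continuity of the second derivatives is enough for a superlinear rate at a regular solution. Han obtains this rate with secant updates, but assumes Lipschitz continuity. We ask how much of the additional smoothness is needed.

For a modulus of continuity ω, consider the conditions

$$(F)\quad \sum_k\omega(1/k!)^2<\infty,\qquad\qquad (D)\quad \sum_k\omega(2^{-2^k})^2<\infty .$$

Condition (F) implies (D). The modulus $(\log 1/t)^{-\alpha}$ satisfies (F) exactly when $\alpha>1/2$, and $(\log\log 1/t)^{-\alpha}$ satisfies (D) exactly when $\alpha>1/2$.

Let $d$, the number of degrees of freedom, be $n$ minus the number of active constraints. Suppose that $n\ge2$ and $d<n$. Under Han's other assumptions, Table 1 gives the necessary and sufficient condition for his conclusion to hold on every problem with modulus ω.

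**Table 1**

| Update | $d=0$ | $d=1$ | $2\le d<n$ |
|---|---|---|---|
| Powell's update, with or without a fixed scaling (Han's A1, A3) | (D) | (D) | (F) |
| BFGS | (D) | (D) | (F) |
| DFP (Han's A2) and the rest of the convex Broyden class | (D) | (F) | (F) |

The constraints matter because part of the matrix is never tested by steps tangent to them. Errors can accumulate in that part until a step leaves the tangent space.

Section 2 contains the precise statement and a discussion of earlier work. Sufficiency is proved in Section 3. Section 4 gives a general method for building counterexamples, and Section 5 applies it to each update. Section 6 comments on the scope of the results.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. On other vectors, superscripts count iterations and subscripts denote components. All Hessian estimates are symmetric.

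## 2. The algorithm

Let $L(x,u)=f(x)+u^Tg(x)$ and $z=(x,u)$. A *z-solution* of the subproblem

$$Q(x,H):\qquad \min_s\ \nabla f(x)^Ts+\tfrac12s^THs\quad\text{s.t. } g_i(x)+\nabla g_i(x)^Ts\le0,\quad i=1,\dots,m,$$

is a point $(x+s,\bar u)$ such that $(s,\bar u)$ is a Kuhn-Tucker pair of the subproblem.

**Algorithm.** Given $z^0$ and $H_0$, repeat for $k=0,1,\dots$

Step 1. Let $z^{k+1}$ be a z-solution of $Q(x^k,H_k)$ nearest to $z^k$. Stop if $s^k=x^{k+1}-x^k$ is zero.

Step 2. Put $y^k=\nabla_xL(x^{k+1},u^{k+1})-\nabla_xL(x^k,u^{k+1})$, and compute $H_{k+1}$ from $H_k,s^k,y^k$.

We often omit the index $k$ and mark the index $k+1$ by a bar. With $v=s/\|s\|$ and $\rho=(y-Hs)/\|s\|$, the updates have the form

$$\bar H=H+\rho c^T+c\rho^T-(v^T\rho)cc^T-\varphi\,\frac{pp^T}{v^THv},\qquad p=\rho-(v^T\rho)c. \tag{2.1}$$

In *Powell's update* the last term is absent and $c=D_0v/v^TD_0v$, where $D_0$ is a fixed symmetric positive definite matrix. In the *convex Broyden class*, $c=y/v^Ty$ and $\varphi\in[0,1]$ is fixed. The value $\varphi=0$ gives DFP and $\varphi=1$ gives BFGS. In every case $\bar Hs=y$.

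Let $z^*$ be a Kuhn-Tucker pair and put $A=\nabla_{xx}L(z^*)$. The *Jacobian uniqueness condition* requires that the active constraints have positive multipliers and linearly independent gradients, and that $A$ be positive definite on the orthogonal complement of these gradients.

**Definition 2.1:** A *modulus* is a continuous, concave, nondecreasing function ω on $[0,\infty)$ that vanishes at $0$ and only there. The class $\mathcal P(n,d,\omega)$ consists of the problems in $n$ variables with a Kuhn-Tucker pair $z^*$ such that

(i) the Jacobian uniqueness condition holds, with $n-d$ active constraints;

(ii) $f$ and the $g_i$ are $C^2$ near $x^*$, and their Hessians at $x$ differ from those at $x^*$ by $O(\omega(\|x-x^*\|))$. □

**Theorem 2.2:** Let $n\ge2$ and $0\le d<n$. Fix a modulus ω and one of the updates above.

(a) Suppose that the condition in Table 1 holds. Take any problem in $\mathcal P(n,d,\omega)$, with $A$ positive definite if the update is in the Broyden class. If $(z^0,H_0)$ is close enough to $(z^*,A)$, then the algorithm is well defined. It either stops at $z^*$ or converges to $z^*$ with

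$$\|z^{k+1}-z^*\|=o(\|x^k-x^*\|). \tag{2.2}$$

In particular, both $\{z^k\}$ and $\{x^k\}$ converge Q-superlinearly.

(b) Suppose that the condition fails. Then $\mathcal P(n,d,\omega)$ contains a problem with $A$ positive definite, $f$ strongly convex and all $g_i\in C^\infty$ that has the following property. There are starting data arbitrarily close to $(z^*,A)$ from which $\{z^k\}$ converges to $z^*$, but not Q-superlinearly. If $d\ge1$, then $\{x^k\}$ does not converge Q-superlinearly either.

Corollaries 5.3 and 5.4 of [7] treat $\omega(t)=t$. They rest on the Frobenius norm estimates of Broyden, Dennis and Moré [4], who allow Hölder continuity in the unconstrained case. Boggs, Tolle and Wang [2] studied the rate of $\{x^k\}$ alone, and Bonnans [3] weakened the regularity required of the solution.

The closest smoothness result we know is that of An [1]. Using the potential of Byrd and Nocedal [6], it shows that $\int_0\omega(t)^2\,dt/t<\infty$ is sufficient for an unconstrained BFGS method with an additional difference-of-convex step. That condition is strictly stronger than (F), as the modulus $(\log(1/t)\log\log(1/t))^{-1/2}$ shows. Failures of the one-step primal rate are known for reduced Hessian methods [5,13] and for stabilized sequential quadratic programming [12]. They concern other algorithms and are not caused by a lack of smoothness.

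Besides the Frobenius norm, we borrow two devices. Passing from square summable error ratios to a bound of order $k^{-k/2}$ follows Rodomanov and Nesterov [11] and Jin and Mokhtari [8]. Prescribing a run and then fitting the problem to it with disjoint bump functions is done, for unconstrained line search methods, in [9,10].

## 3. Local Convergence Theorems

By a linear change of variables we assume from now on that $D_0=I$ for Powell's update and that $A=I$ for the Broyden class. The class $\mathcal P(n,d,\omega)$ is preserved, since $\omega(Ct)\le C\omega(t)$ for $C\ge1$. The change alters the norm used in Step 1, but the proof of Lemma 3.1 works for any fixed norm there.

Put

$$t=\|x-x^*\|,\qquad E=H-A,\qquad w=(y-As)/\|s\|,\qquad P=I-vv^T,$$

so that $\rho=w-Ev$. Let $J(x)$ be the matrix whose columns are the gradients at $x$ of the constraints active at $x^*$. Every symmetric matrix $X$ satisfies

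$$\|PXP\|_F^2+\|Xv\|^2\le\|X\|_F^2\le\|PXP\|_F^2+2\|Xv\|^2. \tag{3.1}$$

**Lemma 3.1:** For a problem as in Theorem 2.2(a), there are $\delta_0,C>0$ with the following property. If $\|z-z^*\|\le\delta_0$ and $\|E\|_F\le\delta_0$, then $\bar z$ exists and is unique. It equals $z^*$ if $t=0$. Otherwise

$$\|\bar z-z^*\|\le t\min\{\tfrac12,\ C(\|Ev\|+\omega(t))\}, \tag{3.2}$$

$$\|w\|\le C\omega(t),\qquad \|J(x^*)^T(\bar x-x^*)\|\le Ct^2, \tag{3.3}$$

$$\|\bar E\|_F^2\le\|E\|_F^2-\tfrac12\|Ev\|^2+C\omega(t)^2. \tag{3.4}$$

**Proof:** Set the inactive multipliers to zero and impose the active linearized constraints as equations. With $\Delta u$ denoting the active part of $\bar u-u^*$, the resulting linear system is

$$H(\bar x-x^*)+J(x)\Delta u=E(x-x^*)+O(t\omega(t)),\qquad J(x)^T(\bar x-x^*)=O(t^2).$$

Its matrix has a bounded inverse by the Jacobian uniqueness condition. Since $t=O(\omega(t))$,

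$$\|\bar z-z^*\|=O(\|E(x-x^*)\|+t\omega(t)).$$

This is at most $t/2$ when $\delta_0$ is small. By strict complementarity, in a fixed neighborhood of $z^*$ the z-solutions are exactly the solutions of this system. Hence $\bar z$ is the unique nearest z-solution for small $\delta_0$.

Now $t/2\le\|s\|\le3t/2$ and $\|E(x-x^*)\|\le\|Es\|+\delta_0\|\bar x-x^*\|$, which gives (3.2). Integrating $\nabla_{xx}L(\cdot,\bar u)$ along the step gives the first part of (3.3). The second equation of the system gives the other part.

For Powell's update, $P\bar EP=PEP$ and $\bar Ev=w$. By (3.1),

$$\|\bar E\|_F^2\le\|E\|_F^2-\|Ev\|^2+2\|w\|^2 .$$

In the Broyden class $c=v+O(\|w\|)$, so $\bar E$ differs from the result of Powell's update by $O(\|Ev\|^2+\|w\|^2)$. Both matrices tend to zero with $\delta_0$. For small $\delta_0$ their squared norms therefore differ by at most $\frac12(\|Ev\|^2+\|w\|^2)$. This proves (3.4). □

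We shall use the sums

$$S=\sum_{j\ge0}\omega\big(t_0/\sqrt{j!}\,\big)^2,\qquad S'=\sum_{j\ge0}\omega\big(t_0^{(3/2)^j}\big)^2 .$$

Since $(2j)!\ge(j!)^2$ and $(3/2)^{2j}\ge2^j$, dominated convergence shows that, as $t_0\to0$, we have $S\to0$ under (F) and $S'\to0$ under (D). A run that reaches $x^*$ within the region of Lemma 3.1 stops at $z^*$, so we disregard this case below.

**Theorem 3.2:** The conclusion of Theorem 2.2(a) holds for every update if (F) holds, or if $d=0$ and (D) holds.

**Proof:** Assume (F), and put $q_j=C(\|E_jv^j\|+\omega(t_j))$. Suppose that Lemma 3.1 applies at $0,\dots,k$ and that $\sum_{j<k}q_j^2\le1$. By (3.2) and the inequality of arithmetic and geometric means,

$$t_j\le t_0\,j^{-j/2}\le t_0/\sqrt{j!}\qquad(1\le j\le k).$$

Summing (3.4) gives

$$\|E_{k+1}\|_F^2+\tfrac12\sum_{j\le k}\|E_jv^j\|^2\le\|E_0\|_F^2+CS .$$

If $t_0$ and $E_0$ are small enough, independently of $k$, the supposition therefore holds at $k+1$. Thus $\sum q_j^2\le1$, and (2.2) follows.

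If $d=0$, then $J(x^*)$ is square and nonsingular. By (3.3), $t_{j+1}\le t_j^{3/2}$ for small $t_0$. The same argument applies with $S'$ in place of $S$. □

The next theorem depends on a property shared by Powell's update and BFGS. Define

$$G=I-H^{-1}\ \text{ for BFGS},\qquad G=H-A\ \text{ for every other update}.$$

The BFGS update satisfies $\bar H^{-1}=(I-vc^T)H^{-1}(I-cv^T)+ss^T/y^Ts$. Consequently

$$P\bar GP=PGP,\qquad \bar Gv=\begin{cases}w&\text{(Powell)},\\ \bar H^{-1}w&\text{(BFGS)}.\end{cases} \tag{3.5}$$

In particular, $\bar G=PGP$ for both updates when $w=0$.

**Theorem 3.3:** If $d=1$ and (D) holds, then the conclusion of Theorem 2.2(a) holds for Powell's update and for BFGS.

**Proof:** Suppose that Lemma 3.1 applies at $0,\dots,K$. Put

$$\Phi_k=\|P_kG_kP_k\|_F^2=\|P_kG_{k+1}P_k\|_F^2 .$$

By (3.1), (3.3) and (3.5),

$$\|G_{k+1}\|_F^2\le\Phi_k+O(\omega(t_k)^2)\qquad(k\le K), \tag{3.6}$$

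$$\Phi_{k+1}+\|G_{k+1}v^{k+1}\|^2\le\Phi_k+O(\omega(t_k)^2)\qquad(k<K). \tag{3.7}$$

We shall need (3.7) only on a sparse set of indices.

Call $k\ge1$ *slow* if $t_k\ge t_{k-1}^{3/2}$. For slow $k$, (3.3) and $\|s^k\|\ge t_k/2$ give $\|J(x^*)^Tv^k\|=O(t_{k-1}^{1/2})$. The kernel of $J(x^*)^T$ is a line. So if $k$ and $k+1$ are both slow, then $\|P_{k+1}-P_k\|=O(t_{k-1}^{1/2})$, and hence

$$\Phi_{k+1}\le\Phi_k+O(t_{k-1}^{1/2}),\qquad \|G_{k+1}v^{k+1}\|=O(\omega(t_k)+t_{k-1}^{1/2}). \tag{3.8}$$

Call every other $k$ *exceptional*. Let $0=k_0<k_1<\cdots$ be the indices that are not slow. Then $t_{k_j}\le t_0^{(3/2)^j}$. Every exceptional index has the form $k_j$ or $k_{j+1}-1$, so the sum of $\omega(t_k)^2$ over exceptional $k$ is at most $2S'$.

Use (3.7) at exceptional indices and (3.8) at the others. Since $t_k\le2^{-k}t_0$,

$$\Phi_K+\sum_{k<K,\ k\text{ exceptional}}\|G_{k+1}v^{k+1}\|^2\le\Phi_0+O(S'+t_0^{1/2}), \tag{3.9}$$

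with a constant independent of $K$. For close enough starting data, (3.6) now shows that Lemma 3.1 applies at $K+1$. It therefore applies at every index.

By (3.8) and (3.9), $G_kv^k\to0$. Since $E_k$ equals $G_k$ or $H_kG_k$, also $E_kv^k\to0$. Now (3.2) gives (2.2). □

These two theorems prove part (a).

## 4. Failure of the Q-Superlinear Rate

We now prescribe a run and fit a problem to it. Throughout, $A=I$. Let $T=\{x:x_n=0\}$, and let Π be the orthogonal projection onto $T$.

**Definition 4.1:** A *chain* is an infinite sequence $(H_k,s^k,w^k)$ with bounded positive definite matrices $H_k$ and lengths $\tau_k=\|s^k\|>0$. The matrix $H_{k+1}$ is the update of $H_k$ with $y^k=s^k+\tau_kw^k$, and

$$\Pi(H_{k+1}s^{k+1}+\tau_k\rho^k)=0, \tag{4.1}$$

$$\tau_{k+1}\le\tau_k/10,\qquad\|w^k\|=O(\omega(\tau_k)). \tag{4.2}$$

Moreover, the points $x^k=-\sum_{j\ge k}s^j$ satisfy

$$x^{k+1}_n=O(\tau_k^N)\quad\text{for every fixed }N.\qquad\square \tag{4.3}$$

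**Lemma 4.2:** After finitely many terms are discarded, every chain is a run of the algorithm on a problem in $\mathcal P(n,n-1,\omega)$ with $z^*=(0,1)$, $A=I$, $f$ strongly convex, and a single constraint $g\in C^\infty$. Along this run $\frac89\tau_k\le\|x^k\|\le\frac{10}9\tau_k$, and

$$u^{k+1}-1=\tau_k\rho_n^k+O(\tau_{k+1}),\qquad \tau_k\|\rho^k\|=O(\|z^{k+1}-z^*\|). \tag{4.4}$$

**Proof:** The bounds on $\|x^k\|$ follow from (4.2). Take a smooth function χ that equals $1$ near $0$ and is supported in the ball of radius $1/4$. The functions $\chi_k(x)=\chi((x-x^k)/\tau_k)$ have disjoint supports. Put $\beta^k=-\sum_{j\ge k}\tau_jw^j=O(\tau_k\omega(\tau_k))$, and define

$$f(x)=\tfrac12\|x\|^2-x_n+\sum_k\chi_k(x)(\beta^k)^T(x-x^k),\qquad g(x)=x_n-\sum_kx_n^{k+1}\chi_k(x).$$

By (4.3), the sum in $g$ is $C^\infty$ and all its derivatives vanish at $0$.

The $k$-th term of the sum in $f$ has second derivatives $O(\omega(\tau_k))$ and third derivatives $O(\omega(\tau_k)/\tau_k)$. Over a distance $r$ its Hessian therefore varies by

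$$O(\omega(\tau_k)\min\{1,r/\tau_k\})=O(\omega(r)).$$

Since the supports are disjoint, $f\in C^2$, its Hessian has modulus $O(\omega)$, and $\nabla^2f(0)=I$. Discarding initial terms makes $f$ strongly convex. Since $\nabla f(0)=-e_n$ and $\nabla g(0)=e_n$, the problem is in the stated class.

At the prescribed points,

$$\nabla g(x^k)=e_n,\qquad g(x^k)+s_n^k=0,\qquad\nabla f(x^k)=x^k-e_n+\beta^k .$$

Thus the algorithm's gradient difference is the prescribed $y^k$. By (4.1), $\Pi(\nabla f(x^k)+H_ks^k)$ is independent of $k$. It tends to zero, so it is zero. Hence $\nabla f(x^k)+H_ks^k=-u^{k+1}e_n$, where $u^{k+1}\to1$. For large $k$, the point $(x^{k+1},u^{k+1})$ is therefore the unique z-solution of the strictly convex subproblem. Finally, $\nabla f(x^{k+1})+u^{k+1}e_n=\tau_k\rho^k$, which gives (4.4). □

We build chains for $n=2$ and $n=3$ from short pieces. Fix a sufficiently small absolute constant $\kappa>0$. In the estimates for these pieces, the constants in $O(\cdot)$ are absolute. Write

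$$H=\begin{pmatrix}B&\gamma\\ \gamma^T&h\end{pmatrix},\qquad\gamma\in T .$$

At each step we may choose $w$, or equivalently $\rho=w-Ev$. We may also choose the last component of the next step, and (4.1) then determines its other components. Unless stated otherwise the last component is zero, so that

$$\bar s=-\|s\|\,\bar B^{-1}\Pi\rho . \tag{4.5}$$

Reversing the signs of $v$, $w$ and ρ does not change the update. We therefore describe steps only up to sign.

A *rest state* is a pair $(H,s)$ with $s\in T$, $0<\tau=\|s\|\le1/10$, $B=I$, $Hs=s$ and $|G_{nn}|\le\kappa$. Its *load* is

$$\lambda=G_{22}\quad(n=2),\qquad\lambda=\|\gamma\|\quad(n=3),$$

and we require $0\le\lambda\le\kappa$.

At a rest state, $\Pi H(e_n-\gamma)=0$. We may therefore replace $s$ by $s+\eta(e_n-\gamma)$ without disturbing (4.1) for the preceding step. We call this a *lift by* η. The step after a lift is always given last component $-\eta$.

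Fix an integer $N\ge4$. A *move* is a finite sequence of steps from one rest state to another that satisfies (4.1), has matrices $I+O(\kappa)$, and has successive length ratios in $(0,1/10]$. Only its first step may be lifted, and then by at most $\tau^N$. Let $\lambda'$ and $\tau'$ be the load and step length of the final rest state. We need two kinds of move.

A *cycle* with parameter $a\in(0,\kappa]$ starts from a load $\lambda\le\kappa/2$. It has $w=O(a)$ at every step, and

$$c_0a^2\le\lambda'-\lambda\le3a^2,$$

where $c_0>0$ depends only on the update. It is *short* if $\tau'\ge a^M\tau$ and *long* if $\tau'\ge(a\tau)^M$. Here $M$ is a positive integer depending only on $N$.

A *release* starts from a load $\lambda>0$ and satisfies the following conditions.

(R1) $\|w\|\le\omega(\|s\|)$ at every step.

(R2) $\rho_n=0$ at the first step, and $\|\rho\|\ge\lambda/2$ at the second.

(R3) One of the length ratios is at least $\lambda/5$.

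(R4) At the end, $\lambda'\le\lambda/3$ and $\|H-I\|\le\lambda/3$.

We say that moves of a given kind *exist* if they can be made for every $N$, every permitted rest state and every permitted $a$.

**Theorem 4.3:** Suppose that releases exist. Suppose also that either short cycles exist and (F) fails, or long cycles exist and (D) fails. Then the conclusion of Theorem 2.2(b) holds for this $n$ and $d=n-1$.

**Proof:** Fix $N$ and $\Lambda\in(0,\kappa/2]$. We first show that any load below Λ can be raised into $[\Lambda,2\Lambda]$ while respecting (4.2). Put

$$r_j=(j!)^{-M}\ \text{ for short cycles},\qquad r_j=2^{-(2M)^j}\ \text{ for long cycles}.$$

The terms of (F) and (D) are nonincreasing. Since $(j!)^M\le(Mj)!$ and $(2M)^j\le2^{2Mj}$, the hypothesis gives $\sum\omega(r_j)^2=\infty$. The sum still diverges when restricted to those $j\ge2$ for which

$$1/j\le\omega(r_j)\le\Lambda$$

and $r_{j-1}$ is at most the initial step length.

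For these $j$, in increasing order, perform a cycle with $a=\omega(r_j)$. If $\tau\ge r_{j-1}$ before the cycle, then $\tau'\ge r_j$ after it. For short cycles this follows from $a\ge1/j$, and for long cycles from $a\ge1/j\ge r_{j-1}$. By induction every step of the cycle has length at least $r_j$. Hence $w=O(a)=O(\omega(\|s\|))$, with an absolute constant. Since $\sum a^2=\infty$, the load reaches Λ after finitely many cycles. At that moment it is at most $\Lambda+3\Lambda^2\le2\Lambda$.

Now choose levels $\Lambda_N\in(0,\kappa/2]$ with

$$\Lambda_{N+1}\ge\tfrac34\Lambda_N,\qquad\liminf\Lambda_N=0,\qquad\limsup\Lambda_N=\kappa/2 .$$

Start from $(I,e_1/10)$. In stage $N=4,5,\dots$, raise the load into $[\Lambda_N,2\Lambda_N]$ and then perform a release. The remaining load is at most $\frac23\Lambda_N<\Lambda_{N+1}$, so the next stage can begin.

We have $x_n^{k+1}=0$ unless step $k$ is lifted. For a lifted step in stage $N$ we have $|x_n^{k+1}|\le\tau_k^N$. Thus (4.3) holds, and Lemma 4.2 applies.

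By (R3), $\limsup\|x^{k+1}\|/\|x^k\|>0$. If a release begins at step $k$, then (R2) and (4.4) give

$$\|z^{k+1}-z^*\|=O(\tau_{k+1}),\qquad\lambda\tau_{k+1}=O(\|z^{k+2}-z^*\|).$$

So $\{z^k\}$ does not converge Q-superlinearly either. Every tail of the run is itself a run. By (R4) and $\liminf\Lambda_N=0$, there are tails that start arbitrarily close to $(z^*,I)$. □

## 5. Updates

It remains to construct the moves. For the members of the Broyden class other than BFGS, two steps along a single line increase the load.

**Lemma 5.1:** For $n=2$ and a Broyden update with $\varphi<1$, short cycles exist.

**Proof:** We start from $H=\operatorname{diag}(1,1+\lambda)$ and take two steps along $e_1$. For such a step, BFGS preserves $1/(H^{-1})_{22}=H_{22}-H_{12}^2/H_{11}$, by (3.5). Since $p$ is parallel to $e_2$, the update (2.1) increases this quantity by $(1-\varphi)p_2^2/H_{11}$.

In the first step take $w=(a,a)$. Then $\rho=(a,a)$ and $p_2=a/(1+a)$. In the second take $w=0$. Then $H_{11}=1+a$, $\rho=-(a,a)$ and $p_2=-a$. We arrive at a rest state with

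$$\lambda'=\lambda+(1-\varphi)a^2\big[(1+a)^{-2}+(1+a)^{-1}\big].$$

By (4.5), the length ratios are $a/(1+a)$ and $a$. □

For Powell's update and BFGS the direction of the step has to change. With one degree of freedom this requires a lift.

**Lemma 5.2:** For $n=2$ and either Powell's update or BFGS, long cycles exist.

**Proof:** Lift by $\eta=(a\tau)^N$, so that $s=(\tau,\eta)$, and take $\rho=(\eta/(a\|s\|),\,-a)$. Then $v=e_1+O(a^4)$ and $\rho=-ae_2+O(a^3)$. Up to $O(a^3)$, the new matrix $H'$ is the update for $v=e_1$ and $w=-ae_2$. Thus $H'e_1=(1,-a)+O(a^3)$, and up to $O(a^3)$,

$$G'=\begin{pmatrix}0&-a\\-a&\lambda\end{pmatrix}\ \text{(Powell)},\qquad G'=\begin{pmatrix}-a^2(1-\lambda)&-a(1-\lambda)\\-a(1-\lambda)&\lambda\end{pmatrix}\ \text{(BFGS)}.$$

The second step is $(\sigma,-\eta)$, where (4.1) reads $H'_{11}\sigma-H'_{12}\eta+\eta/a=0$. It is therefore parallel to $(1,b)$, with

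$$b=\frac{aH'_{11}}{1-aH'_{12}}=a+O(a^3),$$

and its length is $(\eta/a)(1+O(\kappa))$. Take $w=0$. Then $|\rho_1|=a^2+O(a^3)$. By (3.5), the next matrix has $G''=\mu qq^T$, where

$$q=\frac{(-b,1)}{\sqrt{1+b^2}},\qquad\mu=q^TG'q=\lambda+2a^2+O(\kappa a^2).$$

The third step is along $e_1$. Take $w=0$ again. Then $|\rho_1|=H''_{11}-1\ge\mu b^2/(1+b^2)\ge a^4$. We reach a rest state with

$$\lambda'=\frac{\mu}{1+b^2}=\lambda+2a^2+O(\kappa a^2).$$

All three length ratios are $O(\kappa)$, and $\tau'\ge\eta a^6\ge(a\tau)^{N+6}$. □

With two degrees of freedom the direction can be changed inside $T$, and $B$ can be returned exactly to the identity.

**Lemma 5.3:** For $n=3$ and either Powell's update or BFGS, short cycles exist.

**Proof:** Choose orthonormal coordinates in $T$ so that $v=e_1$ and $\gamma=\lambda e_2$. For a step in $T$, the block $B$ undergoes the same update in two dimensions, with data $(s,\Pi y)$. By (4.5), the steps then depend only on the vectors $\Pi w$. We choose these first.

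Put $e'=(\cos2a,\sin2a)$ and $X=a^2(e_1e'^T+e'e_1^T)$. Let $\hat B=I+X$ for Powell's update and $\hat B=(I-X)^{-1}$ for BFGS. Define μ and ν by

$$(\hat B-I)e_1=\mu e_1+\nu\hat Be' .$$

The left side is $(2a^2,2a^3)+O(a^4)$, and $\hat Be'=(1,2a)+O(a^2)$. So μ and ν are both $a^2(1+O(a))$.

In two dimensions, the secant equation and the first identity in (3.5) determine the update. The quadratic form of $X$ vanishes on $e_1^\perp$ and on $e'^\perp$. These facts give the following three steps.

| Direction | $\Pi w$ | New $B$ | $\Pi\rho$ |
|---|---|---|---|
| $e_1$ | $\mu e_1$ | $I+\mu e_1e_1^T$ | $\mu e_1$ |
| $e_1$ | $(\hat B-I)e_1$ | $\hat B$ | $\nu\hat Be'$ |
| $e'$ | $0$ | $I$ | $-(\hat B-I)e'$ |

By (4.5), each row produces the direction in the next row. Since

$$(\hat B-I)e'=a^2(e_1+e'\cos2a)+O(a^4),$$

the direction after the third step is $(1,b)$ with $b=O(a)$. All three length ratios lie between $a^2/2$ and $3a^2$, so $\tau'\ge a^7\tau$.

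Next we choose the third components of ρ. In all three steps $\Pi w$ and $\Pi\rho$ are $O(a^2)$. As long as $\rho_3$ and $w_3=\rho_3+\gamma^Tv$ are $O(a)$, formula (2.1) gives

$$\bar\gamma=\gamma+\rho_3v+O(a^3).$$

Take $\rho_3=-a,\ 0,\ \xi$ in the three steps, with $\xi\in[0,2a]$. Then $w_3=O(a)$ each time, and the final vector is

$$\gamma'=(-a,\lambda)+\xi e'+O(a^3).$$

Its inner product with $(1,b)$ is continuous in ξ and equals $\xi-a+O(\kappa a)$. It therefore vanishes for some $\xi=a+O(\kappa a)$. With this choice,

$$\lambda'=\|\gamma'\|=\gamma_2'\sqrt{1+b^2}=\lambda+2a^2+O(\kappa a^2).$$

By (3.5), $G_{33}$ does not change during these steps. Hence all the matrices are $I+O(\kappa)$, and the final pair is a rest state. □

**Lemma 5.4:** Releases exist for $n=2$ with every update, and for $n=3$ with Powell's update and BFGS.

**Proof:** Let $n=2$. Then $E=(\lambda+O(\lambda^2))e_2e_2^T$. Lift by a small η and take $\rho=(\eta/\|s\|,0)$. As $\eta\to0$, the vector $w$ and the change in $H$ tend to zero. By (4.1), the direction of the second step tends to $\pm(1,1)/\sqrt2$.

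In the second step choose an arbitrarily small $w$ for which $\rho_1\ne0$. Since $w$ is chosen after η, we can satisfy (R1). In the limit of zero η and $w$, this step has $\|\rho\|=\lambda/\sqrt2+O(\lambda^2)$, and

$$\bar E=PEP+O(\lambda^2)=\frac\lambda4\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+O(\lambda^2).$$

The third step is along $e_1$, and we take $w=0$. It leads to a rest state. Its length ratio, the final load and the final value of $\|H-I\|$ are all $\lambda/4+O(\lambda^2)$. By continuity, (R2)–(R4) hold for small enough η and $w$.

Let $n=3$, with $s=\tau e_1$ and $\gamma=\lambda e_2$. Lift by a small η and take $\rho=0$. Then $H$ is unchanged and $w=O(\eta/\tau)$, so (R1) can be met.

The second step is $-\eta(e_3-\lambda e_2)$. Take $w=0$. Since $\Pi Hv=0$, we have $\Pi\rho=\Pi v$. This vector is parallel to $e_2$ and has length $\lambda/\sqrt{1+\lambda^2}$. By (3.5) and $Ge_1=0$,

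$$\bar G=\mu qq^T,\qquad q=\frac{e_2+\lambda e_3}{\sqrt{1+\lambda^2}},\qquad\mu=q^TGq .$$

For Powell's update, $\mu=\lambda^2(2+G_{33})/(1+\lambda^2)$. For BFGS, the identity $He_2=e_2+\lambda e_3$ gives $\mu=\lambda^2/(1+\lambda^2)$. In both cases $0<\mu\le3\lambda^2$.

The third step is therefore along $e_2$, and is $\lambda(1+O(\kappa))$ times as long as the second. Take $w=0$. Then $\Pi\rho\ne0$ because $\mu>0$. We reach a rest state with load zero and $G=O(\lambda^4)e_3e_3^T$. □

At a vertex the directions of all the steps can be prescribed, which simplifies the construction.

**Lemma 5.5:** If (D) fails, the conclusion of Theorem 2.2(b) holds for $n=2$, $d=0$ and every update.

**Proof:** In Definition 4.1, drop (4.1) and impose (4.3) on both components. In Lemma 4.2, replace the term $-x_n$ of $f$ by $-x_1-x_2$, and use the constraints

$$g_i(x)=x_i-\sum_kx_i^{k+1}\chi_k(x),\qquad i=1,2.$$

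Both linearized constraints hold with equality at $s^k$. The multiplier $u^{k+1}=-\nabla f(x^k)-H_ks^k$ tends to $u^*=(1,1)$. So a tail of the sequence is again a run, and (4.4) holds with its first part replaced by

$$u^{k+1}-u^*=\tau_k\rho^k+O(\tau_{k+1}).$$

In stage $N$, put $\tau_{k+1}=\tau_k^N$ at every step. For a Broyden update with $\varphi<1$, use the pairs $(v,w)$ of Lemma 5.1 as a cycle. For Powell's update and BFGS use

$$(e_1,-ae_2),\qquad\big((1,a)/\sqrt{1+a^2},\,0\big),\qquad(e_1,0).$$

The calculation in Lemma 5.2, with $b=a$, gives the required increase of the load. These cycles are long, with $M=N^3$.

As a release use $(e_1,0)$, $((1,1)/\sqrt2,0)$, $(e_1,0)$. This is the limiting sequence of Lemma 5.4. It satisfies (R1), (R2) and (R4), and the whole vector ρ vanishes at its first step. The proof of Theorem 4.3 used (R3) only for the statement about $\{x^k\}$, so the rest of that proof applies. □

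**Proof of Theorem 2.2(b):** Theorem 4.3 and Lemmas 5.1–5.5 give examples in the following cases:

- $(n,d)=(2,0)$, for every update, when (D) fails;
- $(n,d)=(2,1)$, for Powell's update and BFGS, when (D) fails;
- $(n,d)=(2,1)$, for the other updates, when (F) fails;
- $(n,d)=(3,2)$, for Powell's update and BFGS, when (F) fails.

To add a degree of freedom, introduce a variable $x_j$ and add $x_j^2/2$ to $f$. To add an active constraint, introduce $x_j$, add $x_j^2/2-x_j$ to $f$, and impose $x_j\le0$. Start the new variables at $0$ and the new multipliers at $1$, and extend $H_0$ by an identity block. The new quantities never change, and the original run is unaffected. This covers every entry of Table 1. A linear change of variables restores a general $D_0$. □

## 6. Comments

(1) Let $\omega(t)=(\log1/t)^{-\alpha}$ near zero, with $0<\alpha\le1/2$, and consider problems in $\mathcal P(n,d,\omega)$ with one active constraint and $A$ positive definite. In two variables, BFGS is locally Q-superlinear on every such problem, while each other member of the convex Broyden class fails on some problem. In three variables BFGS can fail as well.

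(2) In the examples only the objective lacks smoothness, and only at the solution. The conditions therefore remain necessary if the constraints are assumed to be $C^\infty$.

(3) The constraints in the examples are nonconvex perturbations of linear ones. We make no claim of necessity for linear or convex constraints, or for $d=n$.

(4) The examples lose the superlinear rate, but their primal iterates still converge at least Q-linearly. They use specially chosen starting data. We do not know whether the failure can occur on a set of starting data of positive measure.
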